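# The Number of Parameters in a Jointly Convex Scalarization for Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logarithmic-quadratic proximal point scalarization method uses a family of scalar representations that is jointly convex in the decision variable and in a vector of parameters. We ask how many parameters such a family needs for its minimizers to cover the weak Pareto set of a convex map with $m\ge2$ components. One parameter is enough whenever this set is nonempty. Suppose that the objectives are $C^2$, strongly convex and satisfy a rank condition, and that each Pareto point must be a minimizer with growth of order $p\ge2$. Then the least number of parameters is exactly $\lceil 2(m-1)/p\rceil$. It becomes $\lfloor (m-1)/p\rfloor+1$ if convexity is required only in the decision variable. The first lower bound follows from a general theorem: the minimizers of order $p\geq 2$ of a finite jointly convex function, with parameters in an open convex subset of $R^d$, form a set of packing dimension at most $pd/2$. This is half the bound given by Hölder stability.

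**Keywords:** scalar representations, multiobjective programming, parametric convex programming, growth conditions, packing dimension.

## 1 Introduction

Scalarization replaces a problem with $m$ objectives by a family of scalar problems indexed by a parameter. The usual families, such as weighted sums and Chebyshev functions, have $m-1$ effective parameters, see Miettinen [13]. Gregório and Oliveira [9] introduced an abstract class of families $f(x,z)$, with $z\in R^m_{++}$, for their logarithmic-quadratic proximal method. Since that method minimizes in $x$ and $z$ together, they require $f$ to be convex in the pair $(x,z)$. Their example is $\sum_i\exp(z_i+F_i(x))$, and they leave the search for other examples open. Rocha et al. [15] found a second one, whose minimizers in $x$ do not depend on $z$.

None of the properties in [9] ties the dimension of $z$ to the number of objectives, and none ensures that every Pareto point is a minimizer for some $z$. This raises our question: how many parameters does a family of this class need in order to produce all Pareto points? We could move the weights of a weighted sum along a Peano curve, but this destroys both joint convexity and differentiability in $z$.

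Two results of parametric optimization are closest to this question. Baes, Diehl and Necoara [3] showed that every continuous map on a compact set is the solution map of a jointly convex program. They do not ask the objective to represent a given $F$, nor do they prescribe its growth. In the opposite direction, a minimizer with growth of order $p$ is Hölder stable with exponent $1/p$ under perturbations that are Lipschitz in the parameter, see Bonnans and Shapiro [6] and Klatte and Kummer [12]. Hence $d$ parameters produce a set of such minimizers of dimension at most $pd$.

We show that, for $p\ge2$, joint convexity lowers this bound to $pd/2$. The growth condition is needed only at the minimizers being counted, with no uniformity. We also construct families in the class of [9] that attain the bound. For $C^2$ strongly convex problems satisfying a rank condition, the least number of parameters is the following.

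| Requirement on the family | Least number of parameters |
|---|---|
| every Pareto point is a minimizer | $1$ |
| every Pareto point is a minimizer of order $p\ge 2$ | $\lceil 2(m-1)/p\rceil$ |
| the same, with convexity required only in $x$ | $\lfloor (m-1)/p\rfloor+1$ |
| every Pareto point is a minimizer, and $f=\Phi(F(x),z)$ with $\Phi$ finite, convex and strictly increasing in its first argument | $m-1$ |

Section 2 contains the definitions and two known results on Hölder maps. We build the families in section 3, prove the dimension bound in section 4 and count the parameters in section 5. Section 6 treats inequality constraints, and section 7 gives the conclusions.

## 2 Preliminaries

Let $F:R^n\to R^m$, $m\ge2$, have convex components. We write $y\le\bar y$ and $y\ll\bar y$ for the componentwise weak and strict inequalities. The vector $e$ has all components equal to 1, and $\Delta$ is the unit simplex of $R^m$.

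A point $a$ is *weak Pareto* if no $x$ satisfies $F(x)\ll F(a)$. We denote the set of these points by $P$ and assume $P\neq\emptyset$. By separation, for each $a\in P$ we can fix $\lambda_a\in\Delta$ such that $a$ minimizes $\langle\lambda_a,F\rangle$, see [13].

A function $\varphi$ is a *weak scalar representation* of $F$ if $F(x)\ll F(x')$ implies $\varphi(x)<\varphi(x')$. It is a *strict* one if, in addition, $F(x)\le F(x')$ implies $\varphi(x)\le\varphi(x')$.

**Definition 1** *A function $f:R^n\times R^d_{++}\to R$ is an admissible family with $d$ parameters if*

*(P1) $f\ge0$;*

*(P2) $f$ is convex in $(x,z)$;*

*(P3) each $f(\cdot,z)$ is a weak scalar representation of $F$;*

*(P4) $f$ is differentiable in $z$, and $h=\nabla_zf$ extends to a continuous map from $R^n\times R^d$ to $R^d_+$.*

For $d=m$ these are the properties of [9]. All the families that we construct consist of strict representations.

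**Definition 2** *A point $a$ is a minimizer of order $p$ of a convex function $\varphi$ if, for some $c>0$,*
$$\varphi(x)\ge\varphi(a)+c\|x-a\|^p$$
*in a neighborhood of $a$. We denote by $X_p(f)$ the set of points that are minimizers of order $p$ of $f(\cdot,z)$ for at least one $z$. A family is complete of order $p$ if $X_p(f)=P$.*

The order measures conditioning: an error $\varepsilon$ in the optimal value gives an error $O(\varepsilon^{1/p})$ in the solution. By convexity, the inequality in Definition 2 holds on any bounded set after $c$ is decreased. By (P3), every minimizer of $f(\cdot,z)$ belongs to $P$.

The *upper box dimension* of a bounded set $A$ is
$$\overline{\dim}_BA=\limsup_{r\to0}\frac{\log N(A,r)}{\log(1/r)},$$
where $N(A,r)$ is the least number of sets of diameter at most $r$ that cover $A$. The *packing dimension* $\dim_PA$ is the infimum of $\sup_i\overline{\dim}_BA_i$ over all countable covers of $A$ by bounded sets. It is stable under countable unions and is at least the Hausdorff dimension $\dim_HA$. The letter $C$ denotes positive constants that may change from line to line.

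**Proposition 1** *(a) (Balka and Keleti [4, Theorem 4.3]) Let $K$ and $A$ be compact metric spaces and $\alpha>0$. If $\dim_HK>\alpha\,\overline{\dim}_BA$, then a compact subset of $K$ can be mapped onto $A$ by an $\alpha$-Hölder map.*

*(b) (Badger and Palmer [2]) For integers $1\le d\le N$, there is a $d/N$-Hölder map from $[0,1]^d$ onto $[0,1]^N$.*

Part (b) is trivial for $d=N$ and classical for $d=1$. We use it only at the borderline exponent.

## 3 Scalar representation with few parameters

We first give each weak Pareto point its own representation. Then we place these representations far enough apart in the parameter space to join them into one convex function.

For $a\in P$, define
$$g_a(x)=\langle\lambda_a,F(x)-F(a)\rangle,\qquad k_a(x)=\max_i\,(F_i(x)-F_i(a)),\qquad G_a=g_a+k_a^2 .$$
We have $0\le g_a\le k_a$. Therefore $G_a$ is convex and nonnegative, and it vanishes exactly on $\{x:F(x)\le F(a)\}$. For $q\ge1$ and $\delta\ge0$,
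$$F(x)+\delta e\le F(x')\quad\text{implies}\quad G_a(x)^q+\delta^q\le G_a(x')^q. \tag{1}$$
For $b\in P$, we have $g_a(x)\le g_a(b)+k_b(x)$ and $k_a(x)\le k_a(b)+k_b(x)$. Hence
$$G_a(x)\le 2G_a(b)+k_b(x)+2k_b(x)^2. \tag{2}$$

Let $\pi$ be the orthogonal projection onto the $(m-1)$-dimensional space $e^\perp$, and put $\omega(a)=\pi(\lambda_a-F(a))$. This is a form of the parametrization of monotone graphs due to Minty [14].

**Lemma 1** *For all $a,b\in P$, we have $G_a(b)\le3\|\omega(a)-\omega(b)\|^2$.*

**Proof.** Put $y=F(b)-F(a)$, $u=\lambda_a-\lambda_b\in e^\perp$ and $v=\pi y$. Then $\omega(a)-\omega(b)=u+v$ and
$$\langle u,v\rangle=\langle u,y\rangle=g_a(b)+g_b(a)\ge g_a(b)\geq0 .$$
Thus $g_a(b)\le\frac14\|u+v\|^2$ and $\|v\|\le\|u+v\|$. Since $b$ is weak Pareto, $\min_iy_i\le0$. Therefore
$$k_a(b)\le\max_iy_i-\min_iy_i=\max_iv_i-\min_iv_i\le\sqrt2\,\|v\|,$$
and the lemma follows. ■

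**Lemma 2** *Let $A\subset R^N$ and $\gamma\ge1$. If $\dim_PA<\gamma d$ or $N\le\gamma d$, there is a map $s:A\to R^d_{++}$ such that*
$$\|s(w)-s(w')\|\ge\|w-w'\|^\gamma\quad\text{for all }w,w'\in A. \tag{3}$$

**Proof.** We split $A$ into disjoint bounded sets $A_1,A_2,\dots$, each contained in a $1/\gamma$-Hölder image of a subset of $[0,1]^d$. If $\dim_PA<\gamma d$, this follows from the definition of $\dim_P$ and Proposition 1(a). In the remaining case $N=\gamma d$, we intersect $A$ with unit cubes and use Proposition 1(b).

Choosing preimages and rescaling, we obtain bounded maps $s_i:A_i\to R^d$ that satisfy (3) on $A_i$. Now translate them one after another, so that $s_i(A_i)$ lies in $R^d_{++}$ and at distance at least $\operatorname{diam}(A_1\cup\dots\cup A_i)^\gamma$ from the previous images. Together they define $s$. ■

**Proposition 2** *Let $q\ge1$. Suppose that there are points $s_a\in R^d_{++}$, $a\in P$, and $L>0$ such that*
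$$G_a(b)^q\le L\|s_a-s_b\|^2\quad\text{for all }a,b\in P. \tag{4}$$
*Then there are an admissible family $f$ of strict representations, with $d$ parameters, and $c>0$ such that, with $z_a=2s_a$,*
$$f(x,z_a)\ge f(a,z_a)+c\,G_a(x)^q\quad\text{for all }a\in P,\ x\in R^n. \tag{5}$$

**Proof.** Fix $b\in P$, put $c=4^{-q}/L$, and define on $R^n\times R^d$
$$\psi(x,u)=\sup_{a\in P}\left\{c\,G_a(x)^q+2\langle s_a,u\rangle-\|s_a\|^2\right\},$$
$$f(x,z)=2\|s_b\|^2+\min_{u\in R^d}\left\{\psi(x,u)+\|u-z\|^2\right\}.$$
By (2) and (4), $c\,G_a(x)^q\le\frac12\|s_a-s_b\|^2+C(x)$, with $C(x)$ independent of $a$. Hence $\psi$ is finite. It is convex as a supremum of convex functions, and it is nondecreasing in each $u_i$.

It follows that $f$ is finite, convex and nondecreasing in each $z_i$. As a Moreau envelope, it is differentiable in $z$. The map $h$ is continuous, because pointwise convergence of differentiable convex functions implies locally uniform convergence of their gradients [16, Theorem 25.7]. This gives (P2) and (P4).

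If $F(x)+\delta e\le F(x')$ with $\delta\geq0$, then (1) gives $\psi(x,u)+c\delta^q\le\psi(x',u)$ for all $u$. The same inequality passes to $f$, so each $f(\cdot,z)$ is a strict representation.

Keeping only one term of the supremum and minimizing in $u$, we get
$$f(x,z)\ge2\|s_b\|^2+c\,G_a(x)^q+2\langle s_a,z\rangle-2\|s_a\|^2 .$$
The choice $a=b$ gives (P1). The choice $z=z_a$ gives
$$f(x,z_a)\ge2\|s_b\|^2+2\|s_a\|^2+c\,G_a(x)^q .$$
On the other hand, by (4),
$$\psi(a,s_a)=\|s_a\|^2+\sup_{a'\in P}\left\{c\,G_{a'}(a)^q-\|s_{a'}-s_a\|^2\right\}=\|s_a\|^2 .$$
Taking $u=s_a$ in the definition of $f$ yields $f(a,z_a)\le2\|s_b\|^2+2\|s_a\|^2$. This proves (5). ■

**Theorem 1 (One parameter suffices)** *Let $F$ be convex with $P\ne\emptyset$, let $d\ge1$ and $q\ge\max\{1,(m-1)/d\}$. There is an admissible family with $d$ parameters that satisfies (5) for suitable $c>0$ and $z_a\in R^d_{++}$, and for which*
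$$\operatorname{argmin}f(\cdot,z_a)=\{x:F(x)\le F(a)\}\quad\text{for all }a\in P .$$
*In particular, the minimizers of some admissible family with one parameter are exactly the weak Pareto points.*

**Proof.** Apply Lemma 2 to $A=\omega(P)$, with $N=m-1$ and $\gamma=q$, and put $s_a=s(\omega(a))$. By Lemma 1, (4) holds with $L=3^q$. Take the family of Proposition 2. By (5), $a$ minimizes $f(\cdot,z_a)$ and every minimizer satisfies $F(x)\le F(a)$. The converse inclusion holds because the representation is strict. ■

No strict representation that is minimized at $a$ can have a smaller set of minimizers.

## 4 Joint convexity and the dimension of the minimizers

In this section $F$ plays no role. Let $B$ be the closed unit ball of $R^d$. For an ellipsoid $E$, we write $tE$ for its dilation by $t$ about its center.

The next lemma is a version, for functions, of known cap coverings of convex bodies, see Dudley [8] and Arya et al. [1]. We give a proof based on the centered sections of Caffarelli [7].

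**Lemma 3** *There is a constant $C_d\geq1$, depending only on $d$, with the following property. If $u:2B\to[-1,1]$ is convex and $M\ge2$, then $B$ can be covered by at most $C_dM^d$ ellipsoids $E$ such that*

*(i) $2dE\subset2B$ and $\operatorname{diam}(2dE)\le1/M$;*

*(ii) on $2dE$, the function $u$ differs from an affine function by at most $1/M^2$.*

**Proof.** The function $u$ is 4-Lipschitz on $\frac32B$. Extend its restriction to this ball to a convex 4-Lipschitz function $\bar u$ on $R^d$, and put $w=\bar u+\frac12\|\cdot\|^2$. For $\zeta\in R^d$, let $y_\zeta$ be the minimizer of $w-\langle\zeta,\cdot\rangle$, and let
$$\phi_\zeta(y)=w(y)-\langle\zeta,y\rangle+w^*(\zeta),$$
where $w^*$ is the conjugate of $w$. Then $\phi_\zeta(y_\zeta)=0$ and $\phi_\zeta(y)\ge\frac12\|y-y_\zeta\|^2$. Consequently,
$$w^*(\zeta')\le w^*(\zeta)+\langle\zeta'-\zeta,y_\zeta\rangle+\tfrac12\|\zeta'-\zeta\|^2,$$
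and therefore
$$\phi_{\zeta'}(y)\le\phi_\zeta(y)+\langle\zeta'-\zeta,y_\zeta-y\rangle+\tfrac12\|\zeta'-\zeta\|^2\le2\phi_\zeta(y)+\|\zeta'-\zeta\|^2. \tag{6}$$

Put $\eta=1/(8(d+1)M^2)$. For $z\in B$, consider
$$V(\zeta)=\int_{R^d}\big(w(z)+\eta+\langle\zeta,y-z\rangle-w(y)\big)_+\,dy .$$
The support of the integrand is a convex body, whose boundary has measure zero. Hence $V$ is differentiable. It is also coercive, since on a fixed small ball around $z$ the integrand is at least $\langle\zeta,y-z\rangle_+$. At a minimizer $\zeta=\zeta(z)$, the equation $\nabla V(\zeta)=0$ says that $z$ is the centroid of
$$K_z=\{y:\phi_\zeta(y)\le\phi_\zeta(z)+\eta\}.$$

Minkowski's inequality for the centroid [17] states that $z-K_z\subset d(K_z-z)$. It implies
$$z+\tfrac1{d+1}(K_z-K_z)\subset K_z. \tag{7}$$
It also gives $z=(y_\zeta+d\,y')/(d+1)$ for some $y'\in K_z$. By convexity, $\phi_\zeta(z)\le\frac d{d+1}(\phi_\zeta(z)+\eta)$, that is,
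$$\phi_\zeta(z)\le d\eta. \tag{8}$$

Thus $0\le\phi_\zeta\le1/(8M^2)$ on $K_z$, and $K_z$ lies in the ball of radius $1/(2M)$ around $y_\zeta$. So $\operatorname{diam}K_z\le1/M$ and $K_z\subset\frac32B$. On $K_z$, the function $u(y)$ is the sum of an affine function and $\phi_\zeta(y)-\frac12\|y-z\|^2$, and the latter has absolute value at most $1/M^2$. Hence any ellipsoid $E$ with $2dE\subset K_z$ satisfies (i) and (ii). Moreover, $\zeta\in\partial w(y_\zeta)$ gives $\|\zeta(z)\|\le6$.

It remains to count. Choose at most $CM^d$ points $\zeta_i$ such that each point of $6B$ is within $\sqrt{\eta/2}$ of one of them. The sets
$$B_i=\{z\in B:\|\zeta(z)-\zeta_i\|^2\le\eta/2\}$$
cover $B$. Put $S_i=\{y:\phi_{\zeta_i}(y)\le\eta/4\}$ and $D_i=S_i-S_i$, and let $z\in B_i$. By (6), $S_i\subset K_z$, so (7) gives
$$z+\tfrac1{d+1}D_i\subset K_z .$$
By (6) and (8), $\phi_{\zeta_i}(z)\le(8d+2)\eta/4$. By convexity,
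$$z\in y_{\zeta_i}+(8d+2)D_i .$$

John's theorem [17] gives an ellipsoid $H_i$, centered at $0$, with $H_i\subset D_i\subset\sqrt d\,H_i$. Put $\theta=1/(2d(d+1))$. In the norm with unit ball $H_i$, take a maximal subset of $B_i$ whose points have mutual distances greater than $\theta$. By comparison of volumes, its cardinality is bounded in terms of $d$ only. The ellipsoids $E=z+\theta H_i$ centered at these points cover $B_i$ and satisfy $2dE\subset K_z$. ■

The proof of the theorem alternates Lemma 3 with the interpolation of minimizers over a simplex, a device used in parametric programming by Bemporad and Filippi [5]. At each stage we restrict $x$ to a tube around the interpolant. This is what allows us to assume nothing at the other values of the parameter.

**Theorem 2 (Dimension bound)** *Let $Z\subset R^d$ be open and convex, let $f:R^n\times Z\to R$ be convex and let $p\ge2$. Then*
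$$\dim_PX_p(f)\le\frac{pd}2 .$$

**Proof.** For a closed ball $Q_0$ with $2dQ_0\subset Z$ and for $R_0,c>0$, put
$$\Gamma=\{(a,z):\|a\|\le R_0,\ z\in Q_0,\ f(x,z)\ge f(a,z)+c\|x-a\|^p\text{ whenever }\|x\|\le R_0\}, \tag{9}$$
and let $X$ be the projection of $\Gamma$ on $R^n$. Countably many such sets $X$ cover $X_p(f)$. So it is enough to prove that $\overline{\dim}_BX\le pd/2$.

We call *cell of type $(\varepsilon,r)$* a pair $(Q,T)$, where $Q$ is an ellipsoid and $T$ is a compact convex subset of $\{\|x\|\le R_0\}\times Z$, such that:

- the projection of $T$ on $R^d$ is $2dQ$;
- the projection of $T$ on $R^n$ has diameter at most $r$;
- the convex function $v_T(z)=\min\{f(x,z):(x,z)\in T\}$ differs from an affine function $\ell$ by at most $\varepsilon$ on $2dQ$.

The cell *holds* a point $(a,z)\in\Gamma$ if $z\in Q$ and $(a,z)\in T$.

Fix $M\ge2$. We claim that the points held by a cell of type $(\varepsilon,r)$ are held by at most $C_dM^d$ cells of type
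$$\left(\frac{\varepsilon}{M^2},\ \frac r{4M}+2\rho\right),\qquad\text{where }\rho=(2\varepsilon/c)^{1/p}. \tag{10}$$

After an affine change of the variable $z$, we may suppose that $Q=B$. Take a regular simplex $S$ with $2B\subset S\subset2dB$. At each vertex of $S$, choose a point $x$ attaining the minimum that defines $v_T$. Let $A$ be the affine map that interpolates these points. By convexity of $T$ and $f$,
$$(A(z),z)\in T\quad\text{and}\quad f(A(z),z)\le\ell(z)+\varepsilon\qquad\text{for all }z\in S. \tag{11}$$

If the cell holds $(a,z)$, then $f(a,z)\ge v_T(z)\ge\ell(z)-\varepsilon$. With (9) and (11), this gives $\|A(z)-a\|\le\rho$. So all the points held by the cell belong to the compact convex set
$$T'=\{(x,z)\in T:z\in2B,\ \|x-A(z)\|\le\rho\}.$$
This set contains the graph of $A$ over $2B$. Hence, on $2B$,
$$\ell-\varepsilon\le v_T\le v_{T'}\le\ell+\varepsilon .$$

Apply Lemma 3 to $(v_{T'}-\ell)/\varepsilon$. For each resulting ellipsoid $E$, put
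$$T_E=\{(x,z)\in T':z\in2dE\}.$$
On $2dE$ we have $v_{T_E}=v_{T'}$, and this function is within $\varepsilon/M^2$ of an affine function. Since $A(2B)$ has diameter at most $r$, the map $A$ is $r/4$-Lipschitz. So the projection of $T_E$ on $R^n$ has diameter at most $r/(4M)+2\rho$. The cells $(E,T_E)$ prove the claim.

Now we iterate. The pair $(Q_0,\{\|x\|\le R_0\}\times2dQ_0)$ is a cell of type $(\varepsilon_0,2R_0)$ for some $\varepsilon_0>0$, and it holds all of $\Gamma$. Choose $\kappa\ge\max\{2R_0,\ 4M(2\varepsilon_0/c)^{1/p}\}$. Since $p\ge2$,
$$\frac\kappa{4M}+2(2\varepsilon_0/c)^{1/p}\le\frac\kappa M\le\kappa M^{-2/p}.$$
By (10) and induction on $j$, the points of $\Gamma$ are held by at most $(C_dM^d)^j$ cells of type $(\varepsilon_0M^{-2j},\ \kappa M^{-2j/p})$. Therefore
$$\overline{\dim}_BX\le\frac{\log(C_dM^d)}{(2/p)\log M}=\frac{pd}2+\frac{p\log C_d}{2\log M}.$$
Letting $M\to+\infty$ finishes the proof. ■

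## 5 The least number of parameters

We say that $F$ is *strongly convex* if each component is strongly convex, with a common modulus $\sigma>0$. In this case every weak Pareto point is Pareto, and
$$G_a(x)\ge g_a(x)\ge\tfrac\sigma2\|x-a\|^2. \tag{12}$$
The set $P$ is bounded, because $\sigma\|a\|\le\max_i\|\xi_i\|$ for all $a\in P$ and any choice of $\xi_i\in\partial F_i(0)$.

**Definition 3** *A strongly convex map $F$ is nondegenerate if it is $C^2$ and, for some $\lambda\in\Delta$ with $0\ll\lambda$, its Jacobian $J$ has rank $m-1$ at the minimizer $x(\lambda)$ of $\langle\lambda,F\rangle$.*

This is a local form of the rank condition of Hamada et al. [10]. It holds, for example, for $F_i(x)=\|x-a_i\|^2$ with affinely independent points $a_i$.

For a nondegenerate map, $P$ contains a $C^1$ manifold of dimension $m-1$. Indeed, by the implicit function theorem, the derivative of $x(\cdot)$ at $\lambda$ is $-H^{-1}J^T$, where $H$ is the Hessian of $\langle\lambda,F\rangle$. Its kernel is spanned by $\lambda$, so it is injective on $e^\perp$.

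**Theorem 3 (Exact count)** *Let $F$ be strongly convex, $p\ge2$ and $d\geq1$.*

*(a) If $d\ge2(m-1)/p$, there is an admissible family with $d$ parameters that is complete of order $p$.*

*(b) Suppose that the components of $F$ have locally Lipschitz gradients. Such a family exists if $d>\frac2p\dim_PP$, and does not exist if $d<\frac2p\dim_PP$.*

*(c) If $F$ is nondegenerate, the least number of parameters of such a family is*
$$\left\lceil\frac{2(m-1)}p\right\rceil .$$

**Proof.** For (a), apply Theorem 1 with $q=p/2$ and combine (5) with (12).

The negative statement in (b) is Theorem 2. For the positive one, note that $F$ and its Jacobian are Lipschitz on a ball containing $P$, and that $\nabla g_a(a)=0$. Hence $G_a(b)\le C\|a-b\|^2$ for all $a,b\in P$. Lemma 2, with $A=P$ and $\gamma=p/2$, gives points $s_a$ such that $\|a-b\|^p\le\|s_a-s_b\|^2$. So (4) holds with $q=p/2$, and we conclude by Proposition 2 and (12).

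In (c) we have $\dim_PP\ge m-1$, so the result follows from (a) and (b). ■

Part (c) shows that the bound of Theorem 2 is attained whenever $pd/2$ is an integer. With fewer parameters than in (c), Theorem 2 says that $X_p(f)$ has zero Hausdorff measure of dimension $m-1$. Then almost every point of the manifold above fails to be a minimizer of order $p$.

The exponential family of [9] is a convex increasing function of the objective values. The next result shows that no family of this form can use fewer than $m-1$ parameters on a nondegenerate problem, even if no growth is requested.

**Corollary 1** *Let $F$ be nondegenerate. Consider the admissible families $f(x,z)=\Phi(F(x),z)$, where $\Phi:R^m\times R^d_{++}\to R$ is convex and $\Phi(y,z)<\Phi(y',z)$ whenever $y\ll y'$. The least $d$ for which the minimizers of such a family cover $P$ is $m-1$.*

**Proof.** Let $a$ minimize $f(\cdot,z)$. By continuity, $\Phi(\cdot,z)$ is nondecreasing. The chain rule for a convex increasing outer function [11, Theorem D.4.3.1] gives $\lambda\in\partial_y\Phi(F(a),z)$, with $\lambda\ge0$, such that $a$ minimizes $\langle\lambda,F\rangle$. We have $\lambda\ne0$, because $\Phi(\cdot,z)$ has no minimizer. Thus
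$$f(x,z)-f(a,z)\ge\langle\lambda,F(x)-F(a)\rangle\ge\tfrac\sigma2\langle\lambda,e\rangle\|x-a\|^2 .$$
Every minimizer therefore has order 2, and Theorem 2 gives $d\ge m-1$.

For the converse, let $\vartheta(y)=\max_{\lambda\in\Delta}\{\langle\lambda,y\rangle-\frac12\|\lambda\|^2\}$. This function is convex and $C^1$, and its gradient is the projection onto $\Delta$. The function
$$\Phi(y,z)=\exp\vartheta(y_1+z_1-C,\dots,y_{m-1}+z_{m-1}-C,\ y_m)$$
has the required form and defines an admissible family. Take $C$ large, using that $F(P)$ is bounded. Then for each $a\in P$ there is $z\in R^{m-1}_{++}$ such that the argument of $\vartheta$ at $y=F(a)$ has the form $\lambda_a+te$. There $\nabla\vartheta=\lambda_a$, so $a$ minimizes $f(\cdot,z)$. ■

We now show that the factor 2 in Theorem 3 is due to joint convexity alone.

**Theorem 4 (Convexity in $x$ only)** *Let $F$ be nondegenerate and $p\ge2$. Replace (P2) by the convexity of each $f(\cdot,z)$, and keep (P1), (P3) and (P4). Then the least number of parameters of a family that is complete of order $p$ is*
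$$\left\lfloor\frac{m-1}p\right\rfloor+1 .$$

**Proof.** We must show that such a family exists if, and only if, $pd>m-1$.

Suppose that it exists, and define $\Gamma$ and $X$ as in (9). For $(a,z),(a',z')\in\Gamma$, we add the two growth inequalities and apply the mean value theorem to $f(a',\cdot)-f(a,\cdot)$. We get
$$2c\|a-a'\|^p\le\|z-z'\|\max_{y\in Q_0}\|h(a',y)-h(a,y)\| .$$
The map $h$ is bounded and uniformly continuous on compact sets. Boundedness gives $\|a-a'\|\le C\|z-z'\|^{1/p}$. Uniform continuity then gives $\|a-a'\|=o(\delta^{1/p})$, uniformly for $\|z-z'\|\le\delta$, as $\delta\to0$.

Covering $Q_0$ by $O(\delta^{-d})$ sets of diameter $\delta$, we see that $X$ has zero Hausdorff measure of dimension $pd$. The same holds for $P=X_p(f)$. Since $P$ contains a manifold of dimension $m-1$, we have $pd>m-1$.

Conversely, let $pd>m-1$. Choose $\gamma<p$ with $\gamma d>m-1$, and put $r=p/\gamma>1$. Let $K$ be the product of $d$ copies of the symmetric Cantor set in $[1,2]$ with two pieces of ratio $\tau<1/2$. We take $\tau$ so close to $1/2$ that
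$$\dim_HK=\frac{d\log2}{\log(1/\tau)}>\frac{m-1}\gamma .$$
For distinct $t,t'\in K$, put $\varrho(t,t')=\tau^{jr}$, where $j\geq0$ is the last generation in which they lie in the same cube, and put $\varrho(t,t)=0$. Then $\varrho$ is an ultrametric, it is bounded by 1, and it is comparable to $\|t-t'\|^r$.

Apply Proposition 1(a), with $\alpha=1/\gamma$, to $K$ and the closure of the bounded set $\omega(P)$. With Lemma 1, we obtain points $s_a\in K$ and $c>0$ such that
$$c\,G_a(b)^{p/2}\le\varrho(s_a,s_b)\quad\text{for all }a,b\in P .$$
For $t\in K$, define
$$\psi(x,t)=\sup_{a\in P}\left\{c\,G_a(x)^{p/2}-\varrho(t,s_a)\right\}.$$
By (1) and (2), each $\psi(\cdot,t)$ is a finite convex strict representation, and $\psi\ge-1$. We have $\psi(a,s_a)=0$ and $\psi(x,s_a)\ge c\,G_a(x)^{p/2}$. The triangle inequality for $\varrho$ gives
$$|\psi(x,t)-\psi(x,t')|\le C\min\{1,\|t-t'\|^r\}, \tag{13}$$
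with $C$ independent of $x$.

We extend $\psi$ by Whitney's method [18, Chapter VI]. There are a smooth, nonnegative, locally finite partition of unity $\{\chi_j\}$ on $R^d\setminus K$ and points $t_j\in K$ with the following property. If $\operatorname{dist}(z,K)=\delta>0$, then at most $C$ supports contain $z$, and for these $\|\nabla\chi_j(z)\|\le C/\delta$ and $\|t_j-z\|\le C\delta$. For $z\notin K$, put
$$\psi(x,z)=\sum_j\chi_j(z)\psi(x,t_j).$$
Each $\psi(\cdot,z)$ is again a convex strict representation, bounded below by $-1$.

By (13), $|\psi(x,z)-\psi(x,t)|\le C\|z-t\|^r$ for all $t\in K$ and $z\in R^d$. So $\nabla_z\psi$ exists and vanishes on $K$. Outside $K$, (13) and $\sum_j\nabla\chi_j=0$ give
$$\|\nabla_z\psi(x,z)\|\le C\min\{1,\delta^{r-1}\}.$$
Hence $\nabla_z\psi$ is continuous on $R^n\times R^d$ and bounded in norm by a constant $C_1$. The family
$$f(x,z)=1+\psi(x,z)+C_1\sum_{i=1}^dz_i$$
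is convex in $x$ and satisfies (P1), (P3) and (P4). By (12), each $a\in P$ is a minimizer of order $p$ of $f(\cdot,s_a)$. ■

## 6 Multiobjective problem with inequality constraints

Let $\Omega\subset R^n$ be a nonempty set defined by finitely many convex inequalities. In this section the weak Pareto set, scalar representations, minimizers and growth inequalities are all taken relative to $\Omega$. We still assume $P\neq\emptyset$.

**Theorem 5** *Theorems 1, 2 and 3(a) remain true for the constrained problem.*

**Proof.** The weights $\lambda_a$ exist by separation from the convex set $F(\Omega)+R^m_+$. Replace $g_a$ and $k_a$ by their positive parts, which changes nothing on $\Omega$. Then $G_a$ is convex on $R^n$, and (2) holds for all $x$. Relations (1) and (12) hold on $\Omega$. The proofs of Lemma 1, Proposition 2, Theorem 1 and Theorem 3(a) now apply as written.

In the proof of Theorem 2, replace the ball $\{\|x\|\le R_0\}$ by its intersection with $\Omega$, which is also compact and convex. ■

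## 7 Conclusions

Properties (P1) to (P4) allow one parameter to produce the whole weak Pareto set of a convex problem. On nondegenerate strongly convex problems, saving parameters has an exact cost in conditioning: with $d\le m-1$ parameters, the best order of growth is $2(m-1)/d$. Joint convexity makes one parameter count for half of what it would count otherwise.

The families of Theorem 1 are built from the Pareto set itself. They describe what the class of [9] permits, and we do not propose them as a numerical method. We have not decided the borderline case $d=\frac2p\dim_PP$ of Theorem 3(b) for degenerate problems.
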